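# No-Regret Costs with an Unknown Kernel: A Discontinuous Frontier for Bayesian Optimization with Cost-Varying Variable Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with cost-varying variable subsets (BOCVS), the learner pays to control some variables and leaves the others to chance. Hoang, Nguyen, and Tran (2024) obtain sublinear quality regret and cost regret when the kernel and a norm bound are known. We determine how far such guarantees extend when they are not. For every family of nonempty control sets and every tolerance, we find all regret exponents that one algorithm can attain simultaneously over the Matérn classes. The optimal curves have a jump: they stay bounded away from one down to an explicit critical smoothness, and below it cost regret is linear. In ordinary continuum-armed bandits the corresponding curves are continuous. On the twelve-dimensional benchmark family of Hoang et al., their $T^{2/3}$ rate for the squared exponential kernel is compatible with regret $T^{8/9}$ at smoothness $\nu=3$, up to subpolynomial factors, but forces linear cost regret for every $\nu<3$. We also show that no algorithm is no-regret on every continuous objective, even with no requirement on the rate. The only exception is the case of two control sets and a positive tolerance.

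## 1 Introduction

Bayesian optimization (BO) usually assumes that every input can be set freely. BOCVS (Tay et al. 2023) covers processes in which fixing an input costs money and the remaining inputs fluctuate. Hoang et al. (2024) ask the learner to use the cheapest control set whose value is within a factor $1-\alpha$ of the best. They measure failure by a quality regret and a cost regret.

Consider a greenhouse that can regulate either temperature alone or both temperature and humidity. Suppose every temperature tried so far gives a yield slightly below the target. Either the cheap option is inadequate, or it reaches the target in a narrow range that has not been found. In ordinary BO, missing a peak of height $\Delta$ loses $\Delta$ per round. Here it loses the whole price difference in every round, however small $\Delta$ is.

A kernel and a norm bound settle this question, because they limit how narrow a peak can be. The analysis of Hoang et al. needs both, and gives $\widetilde O(T^{2/3})$ regret for the squared exponential (SE) kernel. In practice neither is known. For ordinary continuum-armed bandits this is not fatal. One algorithm can have regret nearly $\sqrt T$ on very regular functions and sublinear regret on every Hölder class (Hadiji 2019), and continuity alone suffices for sublinear regret (Bubeck, Munos, and Stoltz 2011). We show that cost regret behaves differently. Our contributions are:

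- **The exact frontier (Theorem 1).** We characterize the simultaneously attainable exponents, with matching lower bounds and an algorithm. The location of the jump is determined by the inclusions among the control sets.
- **Linear cost regret (Theorem 2).** An algorithm that is too fast on smooth objectives has linear cost regret on a rougher one. If it is fast for every norm bound, a single fixed objective defeats it at infinitely many horizons.
- **A dichotomy for consistency (Theorem 3).** No-regret learning of all continuous objectives is possible exactly when there are two control sets and $\alpha>0$. Otherwise it fails even within a known ball of a known bounded kernel.

## 2 Preliminaries

### 2.1 Kernels and smoothness

Let $\mathcal X=[0,1]^d$. For $\nu>0$ we write $s=\nu+d/2$ throughout. For any length scales, the reproducing kernel Hilbert space (RKHS) of the Matérn-$\nu$ kernel consists of the restrictions to $\mathcal X$ of functions in the Sobolev space $H^s(\mathbb R^d)$, with equivalent norms (Wendland 2004, Chapter 10). We call this space $\mathcal H_\nu$ and use the Sobolev restriction norm $\|\cdot\|_\nu$. It embeds continuously in $C(\mathcal X)$. The RKHS of an SE kernel embeds continuously in every $\mathcal H_\nu$. "Smooth" means $C^\infty$.

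### 2.2 Bump functions

Fix a smooth $\phi:\mathbb R\to[0,1]$ that is supported in $(0,1)$ and equals one on $[1/3,2/3]$. For a cube $Q\subset\mathbb R^k$ of side $h\le1$, let $\phi_Q$ be the product of $k$ copies of $\phi$, rescaled to $Q$. If $u$ depends on $k$ of the variables and $G$ is a fixed smooth function on $\mathcal X$, then

$$\|\phi_Q\|_{H^s(\mathbb R^k)}\le Ch^{k/2-s},\qquad \|Gu\|_\nu\le C_G\|u\|_{H^s(\mathbb R^k)}.\tag{1}$$

The first bound follows by scaling. For the second, multiply $u$ by a smooth cutoff in the other variables, and use that multiplication by a smooth compactly supported function is bounded on $H^s$.

## 3 Problem Definition

There are $m\ge2$ distinct nonempty control sets $I_1,\dots,I_m\subseteq[d]$, a tolerance $\alpha\in[0,1)$, and an unknown continuous objective $f\ge0$. In round $t\le T$ the learner chooses an action $(i_t,z_t)$ with $z_t\in[0,1]^{I_{i_t}}$. Every other variable $\ell$ is drawn independently from a known distribution $P_\ell$ on $[0,1]$. We assume that each $P_\ell$ has a bounded density, as truncated normals do.

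The learner observes the full query $x_t$, the value $f(x_t)$ plus independent $N(0,\sigma^2)$ noise with $\sigma>0$, and an independent cost in $[0,1]$ with unknown mean $c_{i_t}$. It may know $T$. Define

$$g_i(z)=\mathbb E f([z,X^{-i}]),\qquad v_i=\max_z g_i(z),\qquad v=v(f)=\max_i v_i .$$

Note that $I_i\subseteq I_j$ implies $v_i\le v_j$. Set $i$ is *acceptable* if $v_i\ge(1-\alpha)v$, and $c_*$ is the least mean cost of an acceptable set. The quality regret and cost regret of Hoang et al. are

$$R_T^f=\sum_{t=1}^T\big((1-\alpha)v-g_{i_t}(z_t)\big),\qquad R_T^c=\sum_{t=1}^T(c_{i_t}-c_*)_+ .$$

Let $\mathcal F(\nu,B,v_0)=\{f\ge0:\|f\|_\nu\le B,\ v(f)\ge v_0\}$. For a given algorithm, let $\mathcal R_T(\nu,B,v_0)$ be the least $r\ge0$ such that

$$\Pr\big(\max\{R_T^f,R_T^c\}\le r\big)\ge0.9$$

for all $f\in\mathcal F(\nu,B,v_0)$ and all cost distributions.

Following Hadiji (2019), we say that the algorithm **attains** $\theta:(0,\infty)\to[0,1]$ if $\mathcal R_T(\nu,B,0)\le T^{\theta(\nu)+o(1)}$ for all $\nu$ and $B$. It attains $\theta$ **away from zero** if the same bound holds for $\mathcal R_T(\nu,B,v_0)$, for all $\nu$, $B$ and $v_0>0$.

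Our results depend on the control sets through three numbers. For $r=0,1,2$, let

$$K_r=\max\{|I_i|:\text{ at least } r\text{ control sets are not contained in }I_i\},$$

with $\max\emptyset=0$. Thus $K_0\ge K_1\ge K_2$ and $K_1\ge1$, while $K_2\ge1$ exactly when $m\ge3$. Put

$$J=\begin{cases}K_1,&\alpha=0,\\K_2,&\alpha>0,\end{cases}\qquad\qquad a_k(\nu)=\frac12-\frac{k}{4\nu+2d}.$$

**Discussion.** With $n$ queries, the value of a set of $k$ variables can be learned to accuracy about $n^{-a_k(\nu)}$. A set that contains all the others is always acceptable, so the learner never has to reject a set with more than $K_1$ variables. The number $K_2$ appears because the summands of $R_T^f$ can be negative. When $\alpha>0$, a doubtful set with only one rival can be mixed with that rival instead of being rejected.

## 4 Method

A lower confidence bound on $v_i$ needs no smoothness assumption, because a candidate action can be replayed. An upper confidence bound does need one. Our algorithm therefore sets its target from lower bounds alone, and uses upper bounds only for sets that it may have to reject. Write $\Lambda=\log T$.

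**Probing.** Let $S\subseteq[0,1]^{I_i}$ be nonempty and compact, and let $D$ be the dimension of the space of polynomials of degree at most $q$ in these variables. By Lemma 5 there are at most $D$ nodes $z_j\in S$ and weights $\pi_j:S\to[-1,1]$ that reproduce all such polynomials. To *probe* $S$ with parameters $(q,N)$, play each node $N$ times, compute the sample means $\bar y_j$, and return $\hat g=\sum_j\pi_j\bar y_j$.

**Algorithm 1.** *Input:* $T$, $b\in[2/3,1)$ and $k\in\{K_1,J\}$. Put $n=\lceil T^b\rceil$.

*Exploration phase.*

1. Consider each set $i$, degree $q\le\Lambda$ and dyadic $h\in[1/T,1]$ for which $N=\lfloor nh^{|I_i|}/D\rfloor\ge1$. Divide $[0,1]^{I_i}$ into cubes of side $h$ and probe each with $(q,N)$. Keep a point with the largest estimate as a candidate.
2. Play each candidate $n$ more times. Its score is $\max\{0,\bar y-\Lambda/\sqrt n\}$, where $\bar y$ is the mean of these plays.
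3. Let $\hat z_i$ be the best-scoring candidate of set $i$, and let $L_i$ be its score. Put $L=\max_iL_i$ and $\lambda=(1-\alpha)L$. Call a candidate with score $L$ the *top action*.

*Exploitation phase.* In each round, select an unrejected set $i$ that minimizes $\hat c_i-\Lambda/\sqrt{N_i}$. Here $N_i$ counts its plays and $\hat c_i$ is its average observed cost. If no set remains, play arbitrarily.

4. If $|I_i|\le k$, make the next query of the tester for $i$, defined below.
5. If $|I_i|>K_1$, play $(i,\hat z_i)$.
6. Otherwise, *hedge*. Let $p_i=(\lambda-L_i)/(L-L_i)$ if $L_i<\lambda$, and $p_i=0$ if not. Play the top action or $(i,\hat z_i)$ so that, for every $r$, exactly $\lceil rp_i\rceil$ of the first $r$ selections of $i$ use the top action.

**The tester.** Put

$$s_0=\frac{k}{4b-2},\qquad h_0=\frac1{\lceil T^{1/(2s_0)}\rceil},\qquad \varepsilon_0=\Lambda T^{b-1}.$$

The tester visits the cubes of side $h_0$ one at a time. Starting with $S_0$ equal to the current cube, it probes $S_r$ with $(\lceil s_0\rceil,4^r)$ and sets

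$$S_{r+1}=\{z\in S_r:\hat g(z)+\delta_r\ge\lambda\},\qquad \delta_r=D\Lambda2^{-r}+(D+1)\varepsilon_0 .$$

When $S_{r+1}$ is empty, it moves to the next cube. When no cube remains, it rejects set $i$.

## 5 Main theorems

For $b\in[2/3,1]$ define

$$\nu_{b,k}=\frac{k}{4b-2}-\frac d2,\qquad
\theta_{b,k}(\nu)=\begin{cases}\max\{b,\ 1-b\,a_{K_0}(\nu)\},&\nu\ge\nu_{b,k},\\[2pt] 1,&\nu<\nu_{b,k}.\end{cases}$$

**Theorem 1.** *A function $\theta$ can be attained if and only if $\theta\ge\theta_{b,K_1}$ for some $b\in[2/3,1]$. It can be attained away from zero if and only if $\theta\ge\theta_{b,J}$ for some $b\in[2/3,1]$.*

The parameter $b$ is the exponent on the smoothest classes. Whenever $b<1$ and $\nu_{b,k}>0$, the curve jumps at $\nu_{b,k}$. The jump is caused by not knowing $\nu$: for any single $\nu$, the choice $b=1/(1+a_{K_0}(\nu))$ gives an exponent below one. The lower bounds hold even with known deterministic costs.

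The next theorem describes the failure below the jump.

**Theorem 2.** *Fix $\nu>0$.*

*(a) Suppose an algorithm has $R_T^f\le r_T=o(T^{1-a_{K_1}(\nu)})$ with probability at least $0.9$, for all costs and all nonnegative $f$ in one centered ball of an SE or Matérn RKHS. Then for every $B>0$ and all large $T$, there are $f\in\mathcal F(\nu,B,0)$ and deterministic costs such that*

$$\Pr\big(R_T^c\ge(1-\alpha)T/2\big)\ge0.8 .$$

*(b) Let $J\ge1$. Suppose that for some $\nu'$ an algorithm has $\mathcal R_T(\nu',B,1)=o(T^{1-a_J(\nu)})$ for every $B$. Then there are a single nonnegative $f\in\mathcal H_\nu$ with $v(f)\ge1$ and a single deterministic cost vector such that*

$$\Pr\big(R_T^c\ge T/4\big)\ge0.8\quad\text{for infinitely many }T .$$

By part (a), a $\widetilde O(T^{2/3})$ quality guarantee for the SE kernel forces linear cost regret whenever $\nu<(3K_1-d)/2$. By Theorem 1, this threshold is exact for guarantees of order $T^{2/3+o(1)}$.

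One might give up on rates altogether. Call an algorithm *consistent* on an instance if $\Pr(\max\{R_T^f,R_T^c\}>\varepsilon T)\to0$ for every $\varepsilon>0$.

**Theorem 3.** *An algorithm that is consistent for every continuous $f\ge0$ and all costs exists if and only if $m=2$ and $\alpha>0$.*

*In every other case there are a kernel $\kappa$ with $\kappa(x,x)\le1$, a radius $B$, and deterministic costs with the following properties. Every function in the RKHS of $\kappa$ is continuous, and no algorithm is consistent on all nonnegative functions of norm at most $B$.*

Hoang et al. derive sublinear regret from a condition on the information gain. Theorem 3 shows that a known bounded kernel and a known norm bound cannot replace that condition, even for consistency on each fixed instance.

**Practical Considerations.** Choosing $b$ also chooses the roughest objective on which costs stay under control. To cover every Matérn class, one needs

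$$b\ge\max\Big\{\frac23,\ \frac12+\frac{K_1}{2d}\Big\},$$

and any $b<1$ in this range suffices. If $K_1\le d/3$, this protection does not raise the exponent, because averaging over the uncontrolled variables already supplies enough smoothness. In the fixed objectives of Theorems 2(b) and 3, the cheap set meets the threshold exactly. In Theorem 2(a) the cheap set is optimal.

## 6 Examples

We report no simulations. The table evaluates Theorem 1 on the three control families used by Hoang et al., each of which has $K_1=K_2$. The entries are worst-case statements about these families, not about the particular benchmark objectives.

| Family | $d$ | $K_0$ | $K_1$ | Critical $\nu$ for $b=2/3$ | Exponent at that $\nu$ | Least $b$ with no jump |
|---|---|---|---|---|---|---|
| Synthetic | 12 | 12 | 6 | 3 | 8/9 | 3/4 |
| Plant growth | 5 | 5 | 3 | 2 | 23/27 | 4/5 |
| Airfoil | 5 | 2 | 2 | 1/2 | 7/9 | 7/10 |

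For the synthetic family, the common choices $\nu=3/2$ and $\nu=5/2$ both lie below the jump.

## 7 Related work

Hayashi, Honda, and Kashima (2022) introduced partially specified queries, and Tay et al. (2023) added costs. The two regrets descend from bandits with cost subsidy. Sinha et al. (2021) proved an $\Omega(T^{2/3})$ bound for finitely many arms, with quality regret clipped at zero in each round. We borrow their device of placing a cheap arm exactly at the threshold. The two-phase design of Algorithm 1 follows them and Hoang et al. Juneja, Joe-Wong, and Yağan (2025, 2026) give instance-dependent bounds for finitely many arms. Their 2025 paper observes that unclipped regret lets good rounds offset bad ones, which is what our hedge uses. None of these works treats unknown smoothness.

The closest results concern adaptation without costs. Locatelli and Carpentier (2018) showed that the minimax rates cannot all be attained at once, and Liu and Singh (2023) extended this to kernels. Hadiji (2019) found the optimal curves for Hölder exponent $\gamma$ on $[0,1]$, namely $\max\{b,1-b\gamma/(\gamma+1)\}$ with $b\in[1/2,1]$. The continuous part of our lower bound adapts their argument. The jump has no counterpart there.

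That a quantity may admit lower confidence bounds but no upper ones is a theme of Donoho (1988). Our fixed-instance constructions are in the spirit of the topological obstructions to consistent testing of Dembo and Peres (1994). We also use several standard tools:

- hidden bumps (Scarlett, Bogunovic, and Cevher 2017);
- local polynomial approximation (Liu, Wang, and Singh 2021);
- barycentric spanners (Awerbuch and Kleinberg 2008);
- elimination under misspecification (Lattimore, Szepesvári, and Weisz 2020);
- validation of candidates by replaying them (Shang, Kaufmann, and Valko 2019).

## 8 Conclusion

We determined the regret exponents that are simultaneously attainable in BOCVS when the smoothness is unknown. Each rate on smooth objectives fixes a critical smoothness below which cost regret is linear. Except for two control sets with positive tolerance, continuity alone does not permit no-regret learning. We have not optimized subpolynomial factors or treated input distributions without bounded densities.

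## References

Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *JCSS* 74(1).

Bubeck, S.; Munos, R.; and Stoltz, G. 2011. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science* 412(19).

Dembo, A.; and Peres, Y. 1994. A topological criterion for hypothesis testing. *Annals of Statistics* 22(1).

Donoho, D. L. 1988. One-sided inference about functionals of a density. *Annals of Statistics* 16(4).

Hadiji, H. 2019. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*.

Hayashi, S.; Honda, J.; and Kashima, H. 2022. Bayesian optimization with partially specified queries. *Machine Learning* 111(3).

Hoang, V. V.; Nguyen, Q. A. H.; and Tran, H. T. 2024. Bayesian optimization for unknown cost-varying variable subsets with no-regret costs. arXiv:2412.15863.

Juneja, I.; Joe-Wong, C.; and Yağan, O. 2025. Pairwise elimination with instance-dependent guarantees for bandits with cost subsidy. *ICLR*.

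Juneja, I.; Joe-Wong, C.; and Yağan, O. 2026. Cost-ordered feasibility for multi-armed bandits with cost subsidy. arXiv:2605.07171.

Lattimore, T.; Szepesvári, C.; and Weisz, G. 2020. Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Liu, Y.; and Singh, A. 2023. Adaptation to misspecified kernel regularity in kernelised bandits. *AISTATS*.

Liu, Y.; Wang, Y.; and Singh, A. 2021. Smooth bandit optimization: generalization to Hölder space. *AISTATS*.

Locatelli, A.; and Carpentier, A. 2018. Adaptivity to smoothness in X-armed bandits. *COLT*.

Scarlett, J.; Bogunovic, I.; and Cevher, V. 2017. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*.

Shang, X.; Kaufmann, E.; and Valko, M. 2019. General parallel optimization without a metric. *ALT*.

Sinha, D.; Sankararaman, K. A.; Kazerouni, A.; and Avadhanula, V. 2021. Multi-armed bandits with cost subsidy. *AISTATS*.

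Tay, S.; Foo, C. S.; Urano, D.; Leong, R.; and Low, B. K. H. 2023. Bayesian optimization with cost-varying variable subsets. *NeurIPS*.

Wendland, H. 2004. *Scattered Data Approximation*. Cambridge University Press.

## Appendix A: Theoretical Proof

Constants $c,C>0$ may depend on all fixed parameters, including $b,\nu,B$ and $v_0$, but not on $T$. Cubes are called disjoint if their interiors are.

### A.1 Lemmas

**Lemma 4.** *Let $\|f\|_\nu\le B$, $k=|I_i|$ and $k/2<s'\le s$. On each cube of side $h\le1$, the function $g_i$ is uniformly within $CBh^{s'-k/2}$ of a polynomial of degree at most $\lceil s'\rceil$.*

*Proof.* Extend $f$ to $\mathbb R^d$ with the same norm, and let $p$ be the density of $X^{-i}$. By the Minkowski and Cauchy–Schwarz inequalities,

$$\|g_i\|_{H^{s'}(\mathbb R^k)}\le\int\|f(\cdot,y)\|_{H^{s'}(\mathbb R^k)}\,p(y)\,dy\le\|p\|_2\|f\|_{H^{s'}(\mathbb R^d)}\le CB .$$

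For $k=d$ the bound is immediate.

Split the Fourier transform $\tilde g_i$ at $|\omega|=1/h$. By Cauchy–Schwarz, the high-frequency part of $g_i$ is uniformly at most

$$CB\Big(\int_{|\omega|>1/h}|\omega|^{-2s'}d\omega\Big)^{1/2}\le CBh^{s'-k/2}.$$

Put $r=\lceil s'\rceil+1$. On the cube, the low-frequency part differs from its Taylor polynomial of degree $r-1$ by at most

$$Ch^r\int_{|\omega|\le1/h}|\omega|^r|\tilde g_i|\,d\omega\le CBh^r\Big(\int_{|\omega|\le1/h}|\omega|^{2r-2s'}d\omega\Big)^{1/2}\le CBh^{s'-k/2}.\qquad\blacksquare$$

**Lemma 5.** *The nodes and weights used in a probe exist, and the weights are continuous. Suppose $g_i$ is within $\varepsilon$ of a polynomial of degree at most $q$ on $S$, and every sample mean has error at most $\Lambda/\sqrt N$. Then*

$$|\hat g-g_i|\le D\Lambda/\sqrt N+(D+1)\varepsilon\quad\text{on }S .$$

*Proof.* Take a basis of the polynomials restricted to $S$. Choose nodes that maximize the absolute determinant of the evaluation matrix. Cramer's rule gives continuous weights with $|\pi_j|\le1$ and $p=\sum_j\pi_jp(z_j)$ for each polynomial $p$. Apply this identity to the approximating polynomial and use the triangle inequality. $\blacksquare$

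**Lemma 6.** *Let $f_1,\dots,f_M$ differ from $f$ by at most $\Delta$, on pairwise disjoint sets, and let the costs be the same for all of them. Run an algorithm, possibly with early stopping, so that at most $n$ observed queries fall in the union of these sets. Then for some $j$, the laws of the transcript under $f$ and $f_j$ have total variation distance at most $\frac{\Delta}{2\sigma}\sqrt{n/M}$.*

*Proof.* By the chain rule, the Kullback–Leibler divergence for index $j$ is $\mathbb E_f\sum_t(f-f_j)^2(x_t)/(2\sigma^2)$, where the sum is over observed queries. These divergences add up to at most $n\Delta^2/(2\sigma^2)$. Apply Pinsker's inequality to the smallest. $\blacksquare$

### A.2 Proof of Theorem 1: upper bounds

Both regrets are always $O(T)$. We may therefore assume that $b<1$ and $\nu\ge\nu_{b,k}$, the latter being equivalent to $s\ge s_0$. Run Algorithm 1 with $k=K_1$ for the first claim and with $k=J$ for the second. Step 6 can occur only in the second claim, and then $\alpha>0$ and $v_0>0$. Let $T$ be large.

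**The good event.** Each batch of repeated plays has its action and its length $N$ fixed before it starts. Its observations are independent and sub-Gaussian about their mean, with a constant parameter. At most $T$ batches start. Hence, with probability at least $1-CTe^{-c\Lambda^2}$, every completed batch mean has error at most $\Lambda/\sqrt N$, and $|\hat c_i-c_i|\le\Lambda/\sqrt{N_i}$ at all times. We work on this event.

**Exploration.** This phase lasts $O(\Lambda^2T^b)$ rounds and contributes that order to each regret. Step 2 and $f\ge0$ give $L_i\le g_i(\hat z_i)\le v_i$.

Take $q=\lceil s\rceil$ and a dyadic $h\asymp n^{-1/(2s)}$, so that $N\asymp n^{2a_{|I_i|}(\nu)}$. By Lemmas 4 and 5, the resulting candidate is within $C\Lambda n^{-a_{|I_i|}(\nu)}$ of $v_i$. Scoring loses at most $2\Lambda/\sqrt n$ more. With $e=C\Lambda T^{-ba_{K_0}(\nu)}$, we obtain

$$v_i-e\le L_i\le v_i,\qquad (1-\alpha)v-e\le\lambda\le(1-\alpha)v .\tag{2}$$

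**Tested sets.** A tested set has $M\le h_0^{-k}\le CT^{2b-1}$ cubes. By Lemma 4 with $s'=s_0$, the approximation error on each cube is at most

$$CBh_0^{s_0-k/2}\le CBT^{b-1}\le\varepsilon_0 .$$

Lemma 5 then gives $|\hat g-g_i|\le\delta_r$ on $S_r$. A point with $g_i\ge\lambda$ is never removed, so by (2) no acceptable set is rejected.

For $r\ge1$, every point of $S_r$ has $\lambda-g_i\le2\delta_{r-1}$. For $r=0$ we have $\lambda-g_i\le v\le\Lambda$. Thus stage $r$ has at most $D4^r$ plays, each falling short of $\lambda$ by at most $C(\Lambda2^{-r}+\varepsilon_0)$.

If a cube receives $\tau\ge1$ plays, its last stage satisfies $4^{r-1}\le\tau$. Its total shortfall is therefore at most $C(\Lambda\sqrt\tau+\varepsilon_0\tau)$. Summing over cubes gives

$$C\big(\Lambda\sqrt{MT}+\varepsilon_0T\big)\le C\Lambda T^b .$$

**Untested sets.** A set in step 5 contains all the others. It has $v_i=v$, so each play has mean at least $\lambda-e$. In step 6, the first $r$ selections of $i$ have total mean at least $r(L_i+p_i(L-L_i))\ge r\lambda$. Together with (2), these bounds give

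$$R_T^f\le C(\Lambda^2T^b+Te).$$

**Cost regret.** A cheapest acceptable set is always available. The selected set therefore satisfies $c_i-c_*\le2\Lambda/\sqrt{N_i}$. Rounds in which the selected set is itself played contribute at most $4\Lambda\sqrt{mT}$.

It remains to count the plays of the top action in step 6. For large $T$ we have $e\le\alpha v_0/2$.

- Suppose $i$ is acceptable and $p_i>0$. Then $\lambda-L_i\le e$ and $L-L_i\ge\alpha L\ge\alpha v_0/2$. So there are at most $1+2Te/(\alpha v_0)$ such plays.
- Suppose $i$ is unacceptable. Then so is every control set contained in $I_i$. Since $|I_i|>K_2$, only one other set remains, and it is the only acceptable set. The top action has mean at least $v-e\ge(1-\alpha)v$, so it uses that set and has no cost regret.

Both regrets are thus $O\big(\Lambda^2T^{\max\{b,\,1-ba_{K_0}(\nu)\}}\big)$. $\blacksquare$

### A.3 Proof of Theorem 2(a)

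Relabel so that $|I_1|=K_1$ and variable $2$ lies in some control set but not in $I_1$. Put $c_i=\mathbf 1\{2\in I_i\}$.

Let $G(x)=x_2^j\exp(-\sum_\ell x_\ell^2/(2l_\ell^2))$. Here the $l_\ell$ are the length scales of the SE kernel, or are arbitrary in the Matérn case. The Fourier transform of $G$ is a polynomial times the SE spectral density. Hence $G$ lies in the SE RKHS and in every Matérn RKHS.

On $\mathcal X$ we have $0\le G\le1$ and $v(G)\ge\gamma$, where $\gamma>0$ is the minimum of the Gaussian factor. Fix $j$ so large that $\mathbb EX_2^j\le(1-\alpha)\gamma/4$.

Put $h=T^{-1/(2s)}$ and $\Delta=\eta h^{s-K_1/2}=\eta T^{-a_{K_1}(\nu)}$, where $\eta$ is a small constant. For large $T$, the objective $\Delta G$ lies in the given ball. Let $N$ count the plays of sets that contain variable $2$. Under $\Delta G$,

$$R_T^f\ge\Delta v(G)\big(\tfrac34(1-\alpha)T-N\big).$$

Since $r_T=o(\Delta T)$, we have $N\ge(1-\alpha)T/2$ with probability at least $0.9$.

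Take $M\ge ch^{-K_1}$ disjoint cubes $Q\subseteq[0,1]^{I_1}$ of side $h$, and put

$$f_Q=\Delta\big(G+(1-G)\phi_Q(x^{I_1})\big).$$

By (1), $\|f_Q\|_\nu\le C\eta\le B$ for small $\eta$. Also $0\le f_Q\le\Delta$, and set $1$ attains $\Delta$. Under $f_Q$ we therefore have $c_*=0$ and $R_T^c=N$.

Because $Th^{2s}=1$, Lemma 6 gives a cube $Q$ for which the total variation distance is at most $C\eta\le0.1$. This proves the claim. $\blacksquare$

### A.4 An embedding

Assume $J\ge1$. Relabel so that $|I_1|=J$ and $I_2\not\subseteq I_1$. If $\alpha>0$, there is also a set $I_3\not\subseteq I_1$, and we order these two so that $I_3\not\subseteq I_2$. Relabel the variables so that $1\in I_1$ and $2\in I_2\setminus I_1$. Use the costs $c_1=0$, $c_2=1/2$, and $c_i=1$ for all other $i$.

Choose $r_0\in(0,1)$ with $P_\ell((r_0,1])>0$ for all $\ell$, and let $U=(0,r_0)^{I_1}$. Call a continuous $u:\mathbb R^{I_1}\to[-1,1]$ *admissible* if it vanishes outside $U$ and has $P_\ell$-mean zero in each variable $\ell\in I_1$ when the others are held fixed. Put $\mu=\mathbb E(1-X_2)/4>0$.

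**Lemma 7.** *There is a smooth function $W$ such that, for every admissible $u$, the objective*

$$f_u=1-\tfrac14(1-x_2)\big(1-u(x^{I_1})\big)+W$$

*is nonnegative and satisfies*

$$(1-\alpha)v=1,\qquad v_2=1,\qquad g_1=1-\mu(1-u).$$

*In particular, set $1$ is acceptable if and only if $\max u=1$.*

*Proof.* Write $F_u$ for the expression without $W$. It takes values in $[1/2,1]$ and equals one when $x_2=1$. For $\alpha=0$, take $W=0$.

Now let $\alpha>0$. Choose a smooth $\rho$ that vanishes on $[0,r_0]$ and increases strictly on $[r_0,1]$ to $\rho(1)=1$. Put $\gamma=2^{-d}\mathbb E\rho(X_1)$ and

$$\eta_\ell=\frac{\mathbb E\rho(X_\ell)^j}{\mathbb E\rho(X_\ell)},\qquad\chi_\ell=\rho^j-\eta_\ell\rho .$$

Take the integer $j$ so large that $\eta_\ell\le(1-\alpha)\gamma/2$ for every $\ell$. Then $\chi_\ell$ has mean zero, takes values in $[-\eta_\ell,1]$, and satisfies $\chi_\ell(1)\ge1/2$. Define

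$$Z(x)=\prod_{\ell\in I_3}\chi_\ell(x_\ell)\times\begin{cases}1,&1\in I_3,\\ \rho(x_1),&1\notin I_3.\end{cases}$$

We have $Z\ge-(1-\alpha)\gamma/2$, and $Z=0$ when $x_1\le r_0$. Sets $1$ and $2$ each miss a variable of $I_3$, so $Z$ has mean zero under all their actions. Under set $3$ at the all-ones point, $Z$ has mean at least $\gamma$.

The function $w\mapsto v(F_0+wZ)$ is continuous, equals one at $w=0$, and is at least $\gamma w$ for $w\ge0$. It therefore equals $1/(1-\alpha)$ at some $w\in[0,1/((1-\alpha)\gamma)]$. Put $W=wZ$. Then $W\ge-1/2$, which gives nonnegativity. The formulas for $v_2$ and $g_1$ hold because $W$ has mean zero under sets $1$ and $2$.

It remains to show that $v(f_u)=v(f_0)$. If an action leaves a variable of $I_1$ uncontrolled, the term containing $u$ has mean zero. If it controls all of $I_1$ and sets $x_1\ge r_0$, that term vanishes. For any other action $W=0$, so both objectives have mean at most $1<1/(1-\alpha)$. Hence the maxima agree. $\blacksquare$

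Let $N_1$ be the total number of plays of set $1$. If $\max u=1$, then $c_*=0$ and

$$R_T^c\ge(T-N_1)/2.\tag{3}$$

Suppose instead that $\max u=1-\Delta<1$, so that $c_*=1/2$. Let $N'$ count the plays of sets other than $1$ and $2$. Then $R_T^c=N'/2$ and $R_T^f\ge\mu\Delta N_1-\alpha N'/(1-\alpha)$. Consequently

$$N_1\le\frac{2\max\{R_T^f,R_T^c\}}{(1-\alpha)\mu\Delta}.\tag{4}$$

**Admissible bumps.** Let $Q\subset U$ be a cube of side $h$. In each variable, rescale $\phi$ to each half of the side of $Q$. Call the copy with the smaller $P_\ell$-mean $\phi^+$ and the other $\phi^-$. Choose $t\in[0,1]$ so that $\phi^+-t\phi^-$ has mean zero.

The product $\psi_Q$ of these factors is smooth, admissible, and supported in the interior of $Q$. It has a *plateau*, meaning a cube on which it equals one. By (1), $\|\psi_Q\|_{H^s}\le Ch^{J/2-s}$.

If $u$ is smooth and admissible, $Q$ lies in a plateau of $u$, and $0<\Delta<1$, then

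$$u'=(1-\Delta)u+\Delta\psi_Q\tag{5}$$

is smooth and admissible, and equals one on the plateau of $\psi_Q$. The objectives $f_{u'}$ and $f_{(1-\Delta)u}$ differ by at most $\Delta$, and only when $x^{I_1}$ lies in the interior of $Q$.

**Lemma 8.** *Let $u_0,u_1,\dots$ be admissible with maximum one, and let $1=T_0<T_1<\cdots$. Suppose that for each $n\ge1$:*

1. *under $f_{u_n}$ at horizon $T_n$, we have $\Pr(N_1\le T_n/2)\ge0.85$;*
2. *$\|u_n-u_{n-1}\|_\infty\le2^{-n}\sigma/(10\sqrt{T_{n-1}})$.*

*Then $u=\lim u_n$ is admissible, and under $f_u$ we have $\Pr(R^c_{T_n}\ge T_n/4)\ge0.8$ for all $n\ge1$.*

*Proof.* The convergence is uniform, so $u$ is admissible and has maximum one. Moreover $\|f_u-f_{u_n}\|_\infty\le\sigma/(10\sqrt{T_n})$. By Lemma 6 with $M=1$, the two laws at horizon $T_n$ are within $0.05$ in total variation. Apply (3). $\blacksquare$

### A.5 Proof of Theorem 2(b)

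Start with any admissible bump $u_0$. Suppose $u=u_{n-1}$ is smooth, is admissible, and has a plateau. For a horizon $T$ and a constant $\eta$, both chosen below, put

$$h=T^{-1/(2s)},\qquad\Delta=\eta h^{s-J/2}=\eta T^{-a_J(\nu)} .$$

For large $T$, the plateau contains at least $c_uh^{-J}$ disjoint cubes of side $h$, where $c_u>0$ depends only on $u$. By Lemma 6, one of them gives a function $u'$ in (5) such that the laws under $f_{u'}$ and $f_{(1-\Delta)u}$ are within $\eta/(2\sigma\sqrt{c_u})$. We also have

$$\|u'-u\|_{H^s}\le C\eta+\Delta\|u\|_{H^s},\qquad\|u'-u\|_\infty\le2\Delta .$$

Fix $\eta$ so that $\eta/(2\sigma\sqrt{c_u})\le0.05$ and $C\eta\le2^{-n-1}$.

Because $u$ is smooth, the objectives $f_{(1-\Delta)u}$ with $0<\Delta<1$ all lie in a single class $\mathcal F(\nu',B,1)$. On this class the assumed regret is $o(\Delta T)$. By (4), for large $T$ we have $N_1\le T/2$ with probability at least $0.9$ under $f_{(1-\Delta)u}$. The same event has probability at least $0.85$ under $f_{u'}$.

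Choose $T=T_n>T_{n-1}$ so large that, in addition, condition 2 of Lemma 8 holds and $\|u'-u\|_{H^s}\le2^{-n}$. Set $u_n=u'$.

The sequence $(u_n)$ converges in $H^s(\mathbb R^J)$. By (1), its limit gives an objective in $\mathcal H_\nu$. Lemmas 7 and 8 complete the proof. $\blacksquare$

### A.6 Proof of Theorem 1: lower bounds

Suppose an algorithm attains $\theta$ away from zero, which is the weaker of the two notions. Fix $\nu$ and $\nu'$, and write $a=a_{K_0}(\nu)$. We first show that

$$\beta>\theta(\nu')\ \text{ and }\ 1-\beta a>\beta\quad\Longrightarrow\quad\theta(\nu)\ge1-\beta a .\tag{6}$$

**A smooth instance.** Relabel so that $|I_2|=K_0$, $1\in I_1$ and $2\in I_2\setminus I_1$. Set $c_1=0$ and all other costs to one. Choose $0<r<r'<1$ with $P_1([0,r])\ge1/2$. Choose smooth functions $\chi,\zeta,\omega:[0,1]\to[0,1]$ such that:

- $\chi=1$ on an interval $E$, and $\bar\chi=\mathbb E\chi(X_2)<1-\alpha$;
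- $\zeta=1$ on $[0,r]$, and $\zeta=0$ on $[r',1]$;
- $\omega=0$ on $[0,r']$, and $\max\omega=(1-\alpha-\bar\chi)/(1-\bar\chi)$.

Let $f=\chi(x_2)+(1-\chi(x_2))\omega(x_1)$. Then $0\le f\le1$, $v=1$ and $g_1=\bar\chi+(1-\bar\chi)\omega$. In particular $v_1=1-\alpha$, so set $1$ is acceptable.

Call a round *revealing* if it uses a set other than $1$, or if it uses set $1$ with $x_1\le r'$. Let $N'$ and $N''$ count the two kinds. Under $f$,

$$R_T^c=N',\qquad R_T^f\ge(1-\alpha-\bar\chi)N''-\alpha N' .$$

The objective $f$ is smooth and $\beta>\theta(\nu')$. Hence, for large $T$, there are at most $n=\lfloor T^\beta\rfloor$ revealing rounds with probability at least $0.9$.

**Rough alternatives.** Put $h=n^{-1/(2s)}$ and $\Delta=\eta n^{-a}$. Take $M\ge ch^{-K_0}$ disjoint cubes $Q\subseteq[0,1]^{I_2}$ of side $h$ on which $x_2\in E$. If $1\in I_2$, require also that $x_1\le r$ on them. Define

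$$f_Q=f+\Delta\zeta(x_1)\phi_Q(x^{I_2}).$$

By (1), these objectives lie in a single class $\mathcal F(\nu,B,1)$. They satisfy $v(f_Q)\ge1+\Delta/2$.

Stop the algorithm when it chooses its $(n+1)$-th revealing action, before the observation. For small $\eta$, Lemma 6 gives a cube $Q$ for which the stopped laws are within $0.1$. Under $f_Q$ there are then at most $n$ revealing rounds with probability at least $0.8$.

Revealing rounds have mean at most $2$, and the other rounds have mean at most $1-\alpha$. On this event,

$$R_T^f\ge(1-\alpha)\Delta T/2-2n\ge cT^{1-\beta a}.$$

This proves (6).

**The frontier.** Let $b=\inf_\nu\theta(\nu)$. If $b<2/3$, choose $\beta\in(b,2/3)$. Since $a<1/2$, implication (6) gives $\theta(\nu)>2/3$ for every $\nu$, a contradiction. Hence $b\ge2/3$. Letting $\beta\downarrow b$ in (6) whenever $1-ba>b$ gives

$$\theta(\nu)\ge\max\{b,\,1-ba_{K_0}(\nu)\}\quad\text{for all }\nu .$$

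Finally, $\nu<\nu_{b,k}$ is equivalent to $b<1-a_k(\nu)$, which forces $k\ge1$. In that case, choose $\nu'$ with $\theta(\nu')<1-a_k(\nu)$. For $k=J$, Theorem 2(b) gives $\theta(\nu)=1$. If the algorithm attains $\theta$ with $v_0=0$, Theorem 2(a) gives the same conclusion for $k=K_1$. $\blacksquare$

### A.7 Proof of Theorem 3

**Impossibility.** Outside the exceptional case we have $J\ge1$, so Section A.4 applies.

Build a tree of admissible bumps, indexed by finite sequences $\tau$ of positive integers. The root is any admissible bump. The children of $\psi_\tau$ are the bumps of infinitely many disjoint cubes inside its plateau. Put $E_\tau=(1-x_2)\psi_\tau/4$ and

$$\kappa(x,x')=f_0(x)f_0(x')+\sum_\tau4^{-|\tau|}E_\tau(x)E_\tau(x'),$$

where $f_0$ is the objective of Lemma 7 with $u=0$.

Bumps of equal depth have disjoint supports, so $\kappa$ is bounded. Its RKHS consists of the functions

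$$\beta_0f_0+\sum_\tau\beta_\tau2^{-|\tau|}E_\tau,\qquad\beta\in\ell^2,$$

and such a function has norm at most $\|\beta\|_2$. By Cauchy–Schwarz the series converge uniformly, so all these functions are continuous.

Suppose an algorithm is consistent on the nonnegative functions of norm at most $2$. Let $u_0$ be the root. We apply (5) along one branch of the tree, with $\Delta_n\le4^{-n}$. In every function used below, and in the limit, the bump at depth $n$ has coefficient in $[0,4^{-n}]$. All the corresponding objectives therefore have squared norm at most $1+\sum_{n\ge0}4^{-n}<4$.

At stage $n$, fix $\Delta_n$ small enough for condition 2 of Lemma 8. By consistency at $f_{(1-\Delta_n)u_{n-1}}$ and by (4), there is $T_n>T_{n-1}$ at which $N_1\le T_n/2$ with probability at least $0.9$. Apply Lemma 6 to sufficiently many children of the current bump. For one of them, (5) gives a function $u_n$ that satisfies condition 1.

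By Lemma 8, the algorithm is inconsistent on the limiting objective, a contradiction. Rescaling the kernel and the radius gives $\kappa(x,x)\le1$.

**Possibility when $m=2$ and $\alpha>0$.** List a countable dense set of actions of both control sets. Reserve the rounds whose indices are perfect squares for exploration, and group them into epochs. In epoch $j$, play each of the first $j$ actions $j^3$ times, and give it the score $\max\{0,\bar y-1/j\}$.

Define $\hat z_i$, $L_i$, $L$, $\lambda$, $p_i$ and the top action as in Algorithm 1, using the last completed epoch. In every other round, select the set $i$ with the smaller average observed cost. Play the top action with probability $p_i$, and play $(i,\hat z_i)$ otherwise. Play arbitrarily until these quantities are defined.

The probability that some sample mean in epoch $j$ errs by more than $1/j$ is at most $2je^{-cj}$. By the Borel–Cantelli lemma and continuity, almost surely $L_i\le g_i(\hat z_i)$ eventually, and $L_i\to v_i$. The average costs converge as well.

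In late non-exploration rounds, the conditional mean reward is therefore at least $\lambda$, and $\lambda\to(1-\alpha)v$. The selected set eventually has cost $\min\{c_1,c_2\}\le c_*$. Only hedging can then cause cost regret, and there are three cases:

- If $v=0$, then eventually $L=0$ and $p_i=0$.
- If $v>0$ and $i$ is acceptable, then $p_i\le(v_i-L_i)/(\alpha L)\to0$.
- If $i$ is unacceptable, then the top action eventually uses the other set, which is the only acceptable one.

So the conditional expected cost regret of a non-exploration round tends to zero. There are at most $\sqrt T$ exploration rounds. The strong law for bounded martingale differences now gives $\limsup R_T^f/T\le0$ and $R_T^c/T\to0$ almost surely, which implies consistency. $\blacksquare$
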